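\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[mathscr]{eucal}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{restated}[1]{\par\medskip\noindent\textbf{Theorem \ref{#1}.}\itshape}{\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\UU}{\mathscr{U}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\RR}{\mathcal{R}}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Out}{Out}
\DeclareMathOperator{\Iso}{Iso}
\DeclareMathOperator{\Sim}{Sim}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\begin{document}

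\title{Rigidity of Urysohn Fields and Outer Automorphism Groups\\ of Simple Polish Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Urysohn field over a Polish metric space $B$ is the universal homogeneous 1-Lipschitz map into $B$. Its automorphism group $\GG_B$ governs the Gromov-Hausdorff geometry of $B$-valued functional data. We classify all homomorphisms from $\GG_B$ to Polish groups, without assuming continuity. Each one is the restriction $\GG_B\to\GG_C$ to the part of the field lying over a unique closed set $C\subseteq B$, followed by a topological embedding. We also prove that every isomorphism $\GG_B\to\GG_{B'}$ is induced by a similarity of fields, so the abstract group determines $B$ up to scale. Both results hold for the analogous field of diameter one, provided $\diam B<1/2$. In that case the group is simple and its outer automorphism group is the isometry group of $B$. It follows that every Polish group is the outer automorphism group of a simple, Roelcke precompact Polish group.
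\end{abstract}

\medskip
{\em 2020 Mathematics Subject Classification:} 22F50, 51F30, 54H11, 20E32, 20F28.

\section{Introduction}\label{sec:intro}

A signal on a geometric domain can be modelled as a 1-Lipschitz map $\pi\colon X\to B$ between metric spaces, called a {\em field} over $B$. Anbouhi, Mio and Okutan \cite{amo} showed that all separable fields over a Polish metric space $B$ fit inside a single homogeneous one, the {\em Urysohn field} $\pi\colon U\to B$. They used it to express the comparison of fields with different domains in terms of one group, the group $\GG_B$ of isometries of $U$ that preserve $\pi$. The Gromov-Hausdorff space of compact fields is the orbit space of $\GG_B$ acting on compact subsets of $U$. Likewise, the $\infty$-Gromov-Wasserstein space of compact metric-measure fields is the orbit space of its action on compactly supported probability measures (see also \cite{amo2}).

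This paper is about the group itself. We ask what other actions it has, and how much of the geometry it remembers. One might expect it to remember little of $B$, since it acts trivially on $B$ and each of its orbits in $U$ is a copy of the ordinary Urysohn space. We show that the multiplication table of $\GG_B$ determines $B$ and the whole field up to a scale factor, and hence also the two moduli spaces above. The group behaves much like an algebra of continuous functions on $B$: its Polish completions correspond to closed subsets of $B$, and its outer automorphisms correspond to symmetries of $B$.

Since $B$ is arbitrary, this has a consequence outside metric geometry. Finite simple groups have solvable outer automorphism groups. For simple Polish groups, even Roelcke precompact ones, we find that every Polish group occurs.

\subsection{Main Results}

We treat two settings together, distinguished by a bound $\Delta\in\{1,\infty\}$ on the diameters of domains. Call $B$ {\em admissible} if it is a non-empty Polish (complete and separable) metric space and, in case $\Delta=1$, satisfies $\diam B<1/2$. The Urysohn field is denoted $\UU_B^\Delta=(U,B,\pi)$ and its automorphism group $\GG_B^\Delta$. For $\Delta=\infty$ these are the objects of \cite{amo}, and $\UU^1_B$ is a sphere of radius $1/2$ in $\UU_B^\infty$. We omit $\Delta$ from statements that hold for either fixed value.

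\medskip
\noindent
{\bf Homomorphisms.} If $C\subseteq B$ is closed and non-empty, then $\pi^{-1}(C)$ is the Urysohn field over $C$, so there is a restriction homomorphism $r_C\colon\GG_B\to\GG_C$. It is injective and has dense image. We let $\GG_\emptyset$ be the trivial group. These maps account for all homomorphisms to Polish groups.

\begin{restated}{thm:hom}
Let $B$ be admissible and let $\phi\colon\GG_B\to H$ be any homomorphism to a Polish group. There is a unique closed set $C\subseteq B$ such that $\phi=\psi\circ r_C$ for some topological group embedding $\psi\colon\GG_C\to H$.
\end{restated}

This is deduced from a structure theorem for actions (Theorem \ref{thm:support}). Whenever $\GG_B$ acts by isometries on a separable metric space, each point of that space has a well-defined {\em support}, which is a closed subset of $U$.

\medskip
\noindent
{\bf Reconstruction.} A {\em similarity} from $\UU_B=(U,B,\pi)$ to $\UU_{B'}=(U',B',\pi')$ is a pair of bijections $\theta\colon U\to U'$ and $\sigma\colon B\to B'$ that multiply all distances by the same $\lambda>0$ and satisfy $\pi'\circ\theta=\sigma\circ\pi$. If $\Delta=1$, then necessarily $\lambda=1$.

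\begin{restated}{thm:rec}
Let $B$ and $B'$ be admissible. Every isomorphism of abstract groups $\phi\colon\GG_B\to\GG_{B'}$ has the form $\phi(g)=\theta g\theta^{-1}$ for a unique similarity $(\theta,\sigma)$ from $\UU_B$ to $\UU_{B'}$.
\end{restated}

In particular, $\Out(\GG^1_B)$ is the isometry group of $B$. For $\Delta=1$, the theorem can fail when $\diam B=1/2$ (Remark \ref{rem:sharp}).

\medskip
\noindent
{\bf Outer Automorphism Groups.} A topological group $G$ is {\em Roelcke precompact} if for every identity neighborhood $V$ there is a finite set $F$ with $G=VFV$. We show that $\GG_B^1$ has this property and is simple as an abstract group. This leads to the following realization theorem.

\begin{restated}{thm:out}
For every Polish group $P$ there is a simple, Roelcke precompact Polish group $G$ with $\Out(G)\cong P$. All automorphisms of $G$ are continuous, and $\Aut(G)$ has a unique Polish group topology that makes its action on $G$ continuous. With the quotient topology on $\Out(G)$, the isomorphism with $P$ is a homeomorphism.
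\end{restated}

\subsection{Additional Remarks on Earlier Work}

Universal homogeneous Lipschitz maps into a fixed Polish space were also constructed by Doucha \cite{doucha}. When $B$ is a point, $\GG_B^\infty$ and $\GG_B^1$ are the isometry groups of the Urysohn space and the Urysohn sphere, and much is known. Sabok \cite{sabok} proved automatic continuity for these groups. Uspenskij \cite{uspenskij} proved that the group of the sphere is minimal and topologically simple, and Ghadernezhad and de la Nuez Gonz\'alez \cite{gn} determined the coarser group topologies for the Urysohn space as well. Together these results give the one-point case of Theorem \ref{thm:hom}. Tent and Ziegler \cite{tz1,tz2} proved that the group of the sphere is simple.

Several of our arguments build on this work. The proof of automatic continuity passes through countable substructures, an approach that we take from Rosendal and Suarez \cite{rs}. The use of a semigroup of gluings, whose idempotents correspond to closed sets, is due to Uspenskij \cite{uspenskij}. We apply it to the displacement function of a single point in an arbitrary action. The resulting Support Theorem is a form of weak elimination of imaginaries (cf.\ \cite{eg} for finitary imaginaries of the Urysohn sphere). The proof of simplicity adapts \cite{tz2}. Recovering a structure by locating its point stabilizers is a standard strategy for countable structures (cf.\ \cite{rubin}).

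As for outer automorphisms, Droste, Giraudet and G\"obel \cite{dgg} realized every abstract group as the outer automorphism group of an abstract simple group. Bruce and Takeishi \cite{bt} realized every countable group using topological full groups. Paolini and Rabideau \cite{pr} showed that the Hausdorff groups arising as $\Out(W)$ with $W$ countable are exactly the non-Archimedean Polish groups. For oligomorphic groups, a basic class of Roelcke precompact groups, Nies and Paolini \cite{np} proved that $\Out$ is always totally disconnected and locally compact. To our knowledge, no realization of all Polish groups as in Theorem \ref{thm:out} was previously available.

\subsection{Organization}

Section \ref{sec:prelim} collects elementary properties of Urysohn fields, and Section \ref{sec:ac} proves automatic continuity. Section \ref{sec:support} constructs supports and classifies homomorphisms. Section \ref{sec:rec} recovers the field from its group, and Section \ref{sec:out} treats simplicity and the realization theorem. Section \ref{sec:summary} lists some open questions. One lemma needed for simplicity is proved in the appendix.

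\section{Preliminaries}\label{sec:prelim}

Fix $\Delta\in\{1,\infty\}$ and an admissible space $(B,d_B)$. From now on, a {\em field} is a separable metric space of diameter at most $\Delta$ with a 1-Lipschitz map $\pi$ to $B$. We call $\pi(x)$ the {\em value} of $x$. {\em Embeddings} preserve distances and values. When a gluing produces a pseudometric, we identify points at distance zero. We write
\[
s\oplus t:=\min\{s+t,\Delta\},
\]
and give an infimum over the empty set the value $\Delta$. In particular, $\dist(x,\emptyset)=\Delta$.

\begin{definition}
A complete field $\UU_B=(U,B,\pi)$ is {\em Urysohn} if it has the {\em extension property}: for every finite field $A$, each embedding into $U$ of a (possibly empty) subfield of $A$ extends to an embedding of $A$.
\end{definition}

\begin{proposition}[cf.\ {\cite[Section 3]{amo}}]\label{prop:exist}
A Urysohn field over $B$ exists and is unique up to isomorphism. Every field embeds in it (universality), and every isomorphism between finite subfields extends to an automorphism (homogeneity).
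\end{proposition}

\begin{proof}
The case $\Delta=\infty$ is proved in \cite{amo}. For $\Delta=1$, take the sphere of radius $1/2$ about a point $o$ of $\UU_B^\infty$. Since $\diam B\le1/2$, any field of diameter at most $1$ can be enlarged by a point of value $\pi(o)$ at distance $1/2$ from all other points. Hence the sphere has the extension property. The remaining assertions follow from the extension property by the same inductive and back-and-forth arguments as in \cite{amo}.
\end{proof}

We write $G=\GG_B$ for the automorphism group of $\UU_B$. It is Polish under pointwise convergence, and its orbits are the fibers $U_b:=\pi^{-1}(b)$. By the extension property, $\dist(x,U_b)=d_B(\pi(x),b)$, and this distance is attained. For finite $A\subseteq U$ and $\eta\ge0$, put
\[
V(A,\eta):=\{g\in G\colon d(ga,a)\le\eta\ \text{for all } a\in A\},\qquad G_A:=V(A,0).
\]

\begin{definition}
Let two fields contain a common subfield $X$, non-empty if $\Delta=\infty$. Their {\em free amalgam} over $X$ is obtained by declaring the distance between a point $u$ of the first and a point $v$ of the second to be
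\[
\delta_X(u,v):=\inf_{x\in X}\,d(u,x)\oplus d(x,v).
\]
For subsets $A,E,X$ of $U$, we write $A\perp_X E$ if $d=\delta_X$ on $A\times E$.
\end{definition}

A free amalgam is again a field, because $d_B(\pi(u),\pi(v))$ is bounded both by $d(u,x)+d(x,v)$ and by $\Delta$. If $C\subseteq B$ is closed and non-empty, then $\pi^{-1}(C)$ has the extension property over $C$. We identify it with $\UU_C$, which defines the restriction $r_C\colon\GG_B\to\GG_C$.

\begin{lemma}\label{lem:basic}
Let $A,E,X\subseteq U$ be finite.
\begin{enumerate}[\rm (i)]
\item If $X\ne\emptyset$ or $\Delta=1$, there is $g\in G_X$ with $gA\perp_X E$.
\item If $K\subseteq U$ is compact and $r<\dist(x,A)$, there is $g\in G_A$ with $\dist(gx,K)>r$. In particular, $G_x$ fixes no point other than $x$.
\item If $g,g'\in G$ and $|d(a,ga')-d(a,g'a')|\le\eta$ for all $a,a'\in A$, then $g'\in V(A,\eta)\,g\,V(A,\eta)$.
\item For closed $C\subseteq B$, the map $r_C$ is continuous and has dense image. It is injective if $C\ne\emptyset$.
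\end{enumerate}
\end{lemma}

\begin{proof}
(i) Amalgamate $X\cup A$ and $X\cup E$ freely over $X$, embed the result by a map extending the inclusion of $X\cup E$, and use homogeneity.

\smallskip
(ii) If $A$ is empty, replace it by one point at distance greater than $r$ from $x$. Let $E$ be a finite $\epsilon$-net in $K$, with $\epsilon<\dist(x,A)-r$, and choose $g\in G_A$ with $gx\perp_A E$. Every point of $E$ is at distance at least $\dist(x,A)$ from $gx$.

\smallskip
(iii) Enumerate $A$ as $\bar a$ and consider the tuples $(p_i)=(\bar a,g\bar a)$ and $(q_i)=(\bar a,g'\bar a)$. They have the same values, and their distance matrices differ by at most $\eta$. Hence we can attach a copy $(p_i^*)$ of $(p_i)$ to $(q_i)$ by setting
\[
d(p_i^*,q_j)=\min_l\, d(p_i,p_l)\oplus\eta\oplus d(q_l,q_j).
\]
The extension property and homogeneity give $h\in G$ with $d(hp_i,q_i)\le\eta$ for all $i$. Thus $h$ and $(hg)^{-1}g'$ lie in $V(A,\eta)$.

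\smallskip
(iv) Continuity is clear, and density follows from homogeneity. Suppose that $gz\ne z$ and $b\in C$. Choose $x\in U_b$ with $d(x,z)=d_B(b,\pi(z))<\Delta$ and $x\perp_z gz$. Then $d(x,gz)>d(x,z)=d(gx,gz)$, so $gx\ne x$.
\end{proof}

\section{Automatic Continuity}\label{sec:ac}

We first remove all continuity assumptions from the theory. This is done by approximating $U$ with countable fields.

\begin{definition}
For a countable set $D\subseteq U$, let $R_D$ be the subgroup of $\R$ generated by $\Q$, the distances in $D$ and the distances in $\pi(D)$. Let $\mathcal K_D$ be the class of finite fields with distances in $R_D$ and values in $\pi(D)$. We call $D$ a {\em skeleton} if it is dense in $U$ and has the extension property for the fields in $\mathcal K_D$.
\end{definition}

A skeleton is the Fra\"iss\'e limit of $\mathcal K_D$. We identify $\Aut(D)$ with the subgroup of $G$ that preserves $D$, but give it its own Polish topology, in which pointwise stabilizers of finite sets form a base at the identity.

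\begin{remark}\label{rem:closing}
Suppose that countably many elements of $G$ are given, along with an element $g_A\in G$ for each finite $A\subseteq U$. Then some skeleton $D$ is preserved by the given elements and by $g_A$ for every finite $A\subseteq D$. To obtain it, start with a countable dense set. Add its images under the relevant maps and their inverses, add realizations of the countably many required extensions, and repeat countably many times.
\end{remark}

A Polish group $\Gamma$ has {\em ample generics} if, for each $n$, its diagonal conjugation action on $\Gamma^n$ has a comeager orbit. We use three published results.
\begin{enumerate}[(a)]
\item Every finite metric space $A$ lies in a finite metric space $E$ such that all partial isometries of $A$ extend to isometries of $E$. The distances in $E$ can be taken to be sums of distances in $A$ \cite{solecki}.
\item The automorphism group of a Fra\"iss\'e limit has ample generics if, for each $n$, the finite structures equipped with $n$ partial automorphisms have the joint embedding property and contain a cofinal subclass with amalgamation \cite{kr}.
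\item Every homomorphism from a Polish group with ample generics to a separable topological group is continuous \cite{kr}.
\end{enumerate}

\begin{lemma}\label{lem:ample}
If $D$ is a skeleton, then $\Aut(D)$ has ample generics.
\end{lemma}

\begin{proof}
Let $A\in\mathcal K_D$. Take $E$ as in (a), with its metric truncated at $\Delta$. The product $E\times\pi(A)$, with the maximum metric and the second projection, belongs to $\mathcal K_D$ and contains $A$ via $a\mapsto(a,\pi(a))$. A partial automorphism $q$ of the field $A$ extends to an isometry $\tilde q$ of $E$, and hence to the automorphism $\tilde q\times\mathrm{id}$ of the product. So the systems with $n$ total automorphisms are cofinal. Two such systems can be amalgamated over a non-empty one by the free amalgam. They can be jointly embedded by placing them at a constant distance from each other, equal to $1$ if $\Delta=1$ and to a large rational number otherwise. Now apply (b).
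\end{proof}

\begin{theorem}\label{thm:ac}
For admissible $B$, every homomorphism $\phi$ from $\GG_B$ to a separable topological group $H$ is continuous.
\end{theorem}

\begin{proof}
Let $W$ be a symmetric identity neighborhood in $H$. We claim that $\phi(G_A)\subseteq W$ for some finite $A$. Otherwise choose $g_A\in G_A\setminus\phi^{-1}(W)$ for every $A$, and let $D$ be as in Remark \ref{rem:closing}. By Lemma \ref{lem:ample} and (c), $\phi$ is continuous on $\Aut(D)$. Thus it maps the pointwise stabilizer in $\Aut(D)$ of some finite $A\subseteq D$ into $W$. This stabilizer contains $g_A$, a contradiction.

Fix such an $A$. Give $A\times[0,1]$ the values $\pi(a)$ and the metric $\min\{\Delta,\sqrt{d(a,a')^2+(s-t)^2}\}$, and let $j$ embed this field in $U$. For each $t$, choose $g_t\in G$ with $g_ta=j(a,t)$ for $a\in A$. Countably many left translates of $W$ cover $H$, so there are $s\ne t$ such that $h:=g_s^{-1}g_t$ satisfies $\phi(h)\in W^2$. Put
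\[
k(a,c):=d(a,hc)=\min\Big\{\Delta,\sqrt{d(a,c)^2+(s-t)^2}\Big\}\qquad(a,c\in A).
\]
Then $d(a,a')<k(a,c)+k(a',c)$ always, and $|k(a,c)-k(a',c)|<d(a,a')$ when $a\ne a'$. Consequently, all $g$ in some identity neighborhood of $G$ satisfy
\[
|k(a,c)-k(a',c)|\le d(a,ga')\le k(a,c)+k(a',c)\qquad(a,a',c\in A).
\]
For such $g$, these inequalities allow us to attach to $A\cup gA$ a copy $\{c^*\colon c\in A\}$ of $A$ with $d(a,c^*)=d(ga,c^*)=k(a,c)$. Realize this copy in $U$. By homogeneity, there are $u,v\in G$ such that $u\in G_A$, $v|_A=g|_A$, and $uhc=vhc=c^*$ for all $c\in A$. Therefore
\[
g=u\,h\,(h^{-1}u^{-1}vh)\,h^{-1}\,(v^{-1}g)\in G_A\,h\,G_A\,h^{-1}\,G_A,
\]
and $\phi(g)\in W^7$. As $W$ is arbitrary, $\phi$ is continuous.
\end{proof}

\section{Supports and Homomorphisms}\label{sec:support}

Let $G=\GG_B$ act by isometries on a separable metric space $(Y,\rho)$, and fix $y\in Y$. The action is continuous, by Theorem \ref{thm:ac} applied to $\Iso(Y)$. For finite $A\subseteq U$, define
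\[
\omega(A):=\sup_{g\in G_A}\rho(y,gy)\in[0,\infty].
\]
Continuity gives $\inf_A\omega(A)=0$.

\subsection{Kernels}

\begin{definition}
A {\em kernel} is a function $k\colon U\times U\to[0,\infty)$ which, when used as the distance between two copies of $U$, makes $U\sqcup U$ a (pseudometric) field. We denote by $\RR$ the space of kernels with the topology of pointwise convergence.
\end{definition}

By universality, the kernels are exactly the functions
\[
k_{\alpha,\beta}(u,v):=d(\alpha u,\beta v),
\]
where $\alpha$ and $\beta$ are embeddings of $\UU_B$ in itself. We write $k_g:=k_{\mathrm{id},g}$ for $g\in G$. The set $\RR$ is closed in $\R^{U\times U}$, and kernels are 1-Lipschitz in each variable. Hence a sequence of kernels that is bounded at one point has a convergent subsequence. Conversely, any real-valued $k$ that is 1-Lipschitz in each variable and satisfies $d\le k\le\Delta$ is a kernel.

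\begin{lemma}\label{lem:ell}
There is a continuous function $\ell\colon\RR\to[0,\infty)$ such that $\ell(k_g)=\rho(y,gy)$ and
\begin{enumerate}[\rm (i)]
\item $(\alpha,\beta)\mapsto\ell(k_{\alpha,\beta})$ is a pseudometric on the set of embeddings of $\UU_B$ in itself;
\item if $k=k'$ on $A\times A$, with $A$ finite, then $|\ell(k)-\ell(k')|\le2\omega(A)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $|k_g-k_{g'}|\le\eta$ on $A\times A$, then Lemma \ref{lem:basic}(iii) gives
\begin{equation}\label{eq:uc}
|\rho(y,gy)-\rho(y,g'y)|\le2\sup_{h\in V(A,\eta)}\rho(y,hy).
\end{equation}
So $k_g\mapsto\rho(y,gy)$ is well defined and uniformly continuous for the product uniformity. Given embeddings $\alpha,\beta$ and a finite set $E$, choose $g_E,h_E\in G$ that agree with $\alpha,\beta$ on $E$. Then $k_{\alpha,\beta}$ agrees with $k_{g_E^{-1}h_E}$ on $E\times E$. Thus the kernels $k_g$ are dense in $\RR$, and the function extends continuously, with
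\[
\ell(k_{\alpha,\beta})=\lim_E\rho(g_Ey,h_Ey).
\]
This formula gives (i). Together with the case $\eta=0$ of \eqref{eq:uc}, it gives (ii).
\end{proof}

Now define
\begin{equation}\label{eq:S}
Z:=\{k\in\RR\colon k\ge d,\ \ell(k)=0\},\qquad S:=\{u\in U\colon k(u,u)=0\ \text{for all } k\in Z\}.
\end{equation}
Both sets are closed, and $d\in Z$.

\begin{lemma}\label{lem:Z}
Every kernel $k$ with $d\le k\le\delta_S$ belongs to $Z$.
\end{lemma}

\begin{proof}
For $k,k'\in Z$, set
\[
(k*k')(u,w):=\inf_{v\in U}\,k(u,v)\oplus k'(v,w).
\]
Glue a first copy of $U$ to a second by $k$, glue the second to a third by $k'$, and amalgamate freely over the second. The first and third copies are then glued by $k*k'$. Embedding the result in $U$ and using Lemma \ref{lem:ell}(i), we get $\ell(k*k')=0$. Moreover, $k*k'\ge k*d=k$ and similarly $k*k'\ge k'$. So $Z$ is closed under $*$ and is directed upward.

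Next, let $k'\in Z$ and let $k$ be a kernel with $d\le k\le k'$. For all $u,v,w\in U$,
\[
|k'(u,w)-k'(v,w)|\le d(u,v)\le k(u,v)\le k'(u,v)\le k'(u,w)+k'(v,w).
\]
Hence we may glue two copies of $U$ by $k$ and attach each of them to a third copy by $k'$. This gives $\ell(k)\le2\ell(k')=0$, so $k\in Z$.

Let $e$ be the pointwise supremum of $Z$. A kernel $k$ with $d\le k\le e$ is the limit of the increasing net $\min\{k,k'\}$, $k'\in Z$, and therefore lies in $Z$. It remains to show that $\delta_S\le e$. This is trivial if $e\equiv\infty$. Otherwise $e$ is finite everywhere and is a kernel. Then $e\in Z$, and $e*e=e$ because $e$ is the largest element of $Z$.

Suppose that $e(u,v)+\epsilon<\Delta$, where $0<\epsilon<1/2$. Since $e$ equals its $n$th power under $*$, for every $n$ there is a chain $u=z_0,\dots,z_n=v$ with
\[
\sum_{i=1}^n e(z_{i-1},z_i)<e(u,v)+\epsilon.
\]
If $n$ is large, some term is less than $\epsilon/2$. As $d\le e$, the corresponding point $z=z_i$ satisfies
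\begin{equation}\label{eq:chain}
e(z,z)<\epsilon\qquad\text{and}\qquad d(u,z)+d(z,v)<e(u,v)+\epsilon.
\end{equation}
Apply \eqref{eq:chain} to the pair $(z,z)$ with $\epsilon/2$ in place of $\epsilon$, and continue. We obtain points $w_0=z,w_1,w_2,\dots$ with $e(w_m,w_m)<2^{-m}\epsilon$ and $d(w_m,w_{m+1})<2^{-m}\epsilon$. They converge to a point $s$ with $e(s,s)=0$, that is, $s\in S$, and $d(z,s)\le2\epsilon$. Thus $\delta_S(u,v)\le e(u,v)+5\epsilon$. This proves $\delta_S\le e$ wherever $e<\Delta$, and the inequality is obvious elsewhere.
\end{proof}

\subsection{Existence and Uniqueness of Supports}

\begin{theorem}[Support Theorem]\label{thm:support}
Let $B$ be admissible, let $\GG_B$ act by isometries on a separable metric space $Y$, and let $y\in Y$. There is a unique closed set $S\subseteq U$, the {\em support} of $y$, with the following properties:
\begin{enumerate}[\rm (i)]
\item if $g_n\in\GG_B$ and $g_nx\to x$ for every $x\in S$, then $g_ny\to y$;
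\item for each $x\in S$ there is a compact set $K_x\subseteq U$ such that $\dist(g_nx,K_x)\to0$ whenever $g_ny\to y$.
\end{enumerate}
In particular, $S\ne\emptyset$ unless $y$ is fixed by $\GG_B$.
\end{theorem}

\begin{proof}
Let $S$ be defined by \eqref{eq:S}.

\smallskip
(i) First suppose that $S=\emptyset$. We must show that every $g\in G$ fixes $y$. Let $A$ be finite and non-empty, and put $t=\diam(A\cup gA)$. By Lemma \ref{lem:Z}, the kernel $\max\{d,t\}$ lies in $Z$. Write it as $k_{\alpha,\beta}$. Both $k_{\alpha,\beta}$ and $k_{\alpha g,\beta}$ equal $t$ on $A\times A$, so Lemma \ref{lem:ell} gives
\[
\rho(y,gy)=\ell(k_{\alpha,\alpha g})\le\ell(k_{\alpha,\beta})+\ell(k_{\alpha g,\beta})\le2\omega(A).
\]
Since $A$ is arbitrary, $gy=y$.

Now suppose that $S\ne\emptyset$. Then $\delta_S$ is a kernel, and it lies in $Z$. Let $k=k_{\alpha,\beta}$ be any kernel with $k(s,s)=0$ for all $s\in S$, so that $\alpha|_S=\beta|_S$. Attach a new copy of $U$ to $U$ by the free amalgam that identifies its subset $S$ with $\alpha(S)$. The new copy is glued to both $\alpha(U)$ and $\beta(U)$ by $\delta_S$. Hence $\ell(k)\le2\ell(\delta_S)=0$.

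If $g_n\to\mathrm{id}$ pointwise on $S$, then every subsequence of $(k_{g_n})$ has a further subsequence converging to a kernel of this kind. Therefore $\rho(y,g_ny)=\ell(k_{g_n})\to0$.

\smallskip
(ii) Let $x\in S$ and $r>0$. We claim that there is $\epsilon>0$ such that
\begin{equation}\label{eq:ess}
\omega(A)<\epsilon\quad\Longrightarrow\quad A\ \text{contains a point within distance } r \text{ of } x.
\end{equation}
Otherwise there are finite sets $A_n$ that miss the $r$-ball about $x$ and satisfy $\omega(A_n)\to0$. The kernel $k_n:=\min\{\delta_{A_n},d+1\}\ge d$ agrees with $d$ on $A_n\times A_n$, so $\ell(k_n)\le2\omega(A_n)$. Also $\min\{2r,1\}\le k_n(x,x)\le1$. A subsequential limit is an element of $Z$ that is positive at $(x,x)$, contrary to $x\in S$.

Fix $A$ with $\omega(A)<\epsilon/2$. If $\rho(y,gy)<\epsilon/4$, then
\[
\omega(g^{-1}A)\le\omega(A)+2\rho(y,gy)<\epsilon,
\]
so $gx$ is within distance $r$ of $A$ by \eqref{eq:ess}. Let $T_\eta$ be the closure of $\{gx\colon\rho(y,gy)<\eta\}$. We have shown that, for each $r$, some $T_\eta$ is covered by finitely many closed $r$-balls. Hence $K_x:=\bigcap_{\eta>0}T_\eta$ is compact. If $g_ny\to y$, then $(g_nx)$ is totally bounded for the same reason, and all its limit points lie in $K_x$. This proves (ii).

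\smallskip
{\em Uniqueness.} Suppose that $S$ satisfies (ii), a closed set $S'$ satisfies (i), and $x\in S\setminus S'$. Take $0<r<\dist(x,S')$ and an increasing sequence of finite sets $A_n\subseteq S'$ whose union is dense in $S'$. Lemma \ref{lem:basic}(ii) gives $g_n\in G_{A_n}$ with $\dist(g_nx,K_x)>r$. Then $g_ny\to y$ by (i), which contradicts (ii). So $S\subseteq S'$, and uniqueness follows by symmetry.
\end{proof}

For example, if $Y$ is the space of non-empty compact subfields of $\UU_B$ with the Hausdorff distance, the support of a subfield is its domain.

\subsection{Classification of Homomorphisms}

\begin{theorem}\label{thm:hom}
Let $B$ be admissible and let $\phi\colon\GG_B\to H$ be any homomorphism to a Polish group. There is a unique closed set $C\subseteq B$ such that $\phi=\psi\circ r_C$ for some topological group embedding $\psi\colon\GG_C\to H$.
\end{theorem}

\begin{proof}
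Equip $H$ with a compatible left-invariant metric and let $G$ act on it by left translation through $\phi$. Let $S$ be the support of the identity element, and let $C$ be the closure of $\pi(S)$. We claim that
\begin{equation}\label{eq:iff}
\phi(g_n)\to1\quad\Longleftrightarrow\quad g_nx\to x\ \text{ for all } x\in\pi^{-1}(C).
\end{equation}
The implication from right to left is Theorem \ref{thm:support}(i).

Suppose that $\phi(g_n)\to1$ and let $x\in S$. By Theorem \ref{thm:support}(ii), the sequence $(g_nx)$ is relatively compact. Let $z$ be a limit point. For $h\in G_x$ we also have $\phi(hg_nh^{-1})\to1$, so $\dist(hg_nx,K_x)\to0$ and $hz\in K_x$. Thus the whole $G_x$-orbit of $z$ lies in $K_x$, which forces $z=x$ by Lemma \ref{lem:basic}(ii). Hence $g_nx\to x$. Applying this to all conjugates of $(g_n)$, we obtain convergence on $GS=\pi^{-1}(\pi(S))$. This set is dense in $\pi^{-1}(C)$, and \eqref{eq:iff} follows.

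By \eqref{eq:iff}, the rule $r_C(g)\mapsto\phi(g)$ is a well-defined topological isomorphism from the dense subgroup $r_C(G)$ of $\GG_C$ onto $\phi(G)$. Polish groups are complete in their two-sided uniformities, so it extends to a topological isomorphism $\psi$ from $\GG_C$ onto the closure of $\phi(G)$.

Conversely, any closed set $C$ that admits such a factorization satisfies \eqref{eq:iff}. Then $\pi^{-1}(C)$ has both properties of the support, with $K_x=\{x\}$. So $\pi^{-1}(C)=S$, and $C$ is unique.
\end{proof}

\begin{corollary}
For admissible $B$, the group $\GG_B$ is topologically simple. The separable metrizable group topologies on the abstract group $\GG_B$ are in bijection with the non-empty closed sets $C\subseteq B$, with $C$ corresponding to pointwise convergence on $\pi^{-1}(C)$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:hom} and Lemma \ref{lem:basic}(iv), first to the quotient by a closed normal subgroup, and then to the inclusion of $\GG_B$ in its two-sided completion for the given topology.
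\end{proof}

\section{Reconstruction of the Field}\label{sec:rec}

Let $B$ and $B'$ be admissible for the same $\Delta$. Write $G=\GG_B$ and $G'=\GG_{B'}$, and let $(U',d')$ be the domain of $\UU_{B'}$.

\begin{lemma}\label{lem:stab}
If $\phi\colon G\to G'$ is an isomorphism, there is a unique bijection $\theta\colon U\to U'$ such that $\theta(gx)=\phi(g)\theta(x)$ for all $g\in G$ and $x\in U$.
\end{lemma}

\begin{proof}
By Theorem \ref{thm:ac}, $\phi$ is a homeomorphism. Let $G$ act on $U'$ through $\phi$ and fix $y\in U'$. Since $y$ is not fixed by $G$, its support contains a point $x$. Theorem \ref{thm:support}(ii), applied to constant sequences, shows that the orbit of $x$ under $\phi^{-1}(G'_y)$ has compact closure $K$. Thus
\[
\|h\|:=\max_{z\in K}\,d(\phi^{-1}(h)z,z)
\]
is a continuous, subadditive and conjugation-invariant function on $G'_y$. We show that it vanishes.

Given $\epsilon>0$, choose a finite set $A\subseteq U'$ containing $y$ such that $\|\cdot\|<\epsilon$ on $G'_A$. For $h\in G'_y$, choose $f\in G'_y$ with $fA\perp_y A\cup hA$. Then $d'(ha,fa')=d'(a,y)\oplus d'(y,a')=d'(a,fa')$ for all $a,a'\in A$. By homogeneity, some $h_1\in G'$ agrees with $h$ on $A$ and fixes $fA$ pointwise. Now $h_1\in fG'_Af^{-1}$ and $h_1^{-1}h\in G'_A$, so $\|h\|<2\epsilon$.

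We conclude that $\phi^{-1}(G'_y)\subseteq G_x$. By symmetry, $\phi(G_x)\subseteq G'_{y'}$ for some $y'\in U'$. Since $G'_y$ fixes only $y$, we have $y'=y$ and $\phi(G_x)=G'_y$. So $\phi$ and $\phi^{-1}$ carry point stabilizers to point stabilizers. Distinct points have distinct stabilizers, and hence the equation $\phi(G_x)=G'_{\theta(x)}$ defines an equivariant bijection $\theta$. Any equivariant bijection satisfies this equation, which gives uniqueness.
\end{proof}

\begin{theorem}[Reconstruction from the Automorphism Group]\label{thm:rec}
Let $B$ and $B'$ be admissible. Every isomorphism of abstract groups $\phi\colon\GG_B\to\GG_{B'}$ has the form $\phi(g)=\theta g\theta^{-1}$ for a unique similarity $(\theta,\sigma)$ from $\UU_B$ to $\UU_{B'}$.
\end{theorem}

\begin{proof}
Let $\theta$ be given by Lemma \ref{lem:stab}. It maps orbits onto orbits, so it covers a unique bijection $\sigma\colon B\to B'$. It remains to compare distances.

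The orbits of $G$ on $U_b\times U_c$ are the level sets of $d$, and the values of $d$ there fill the interval
\[
J_{bc}:=\{s\in\R\colon d_B(b,c)\le s\le\Delta\}.
\]
The same holds for $G'$. So there are bijections $\tau_{bc}=\tau_{cb}\colon J_{bc}\to J_{\sigma(b)\sigma(c)}$ such that
\[
d'(\theta x,\theta z)=\tau_{bc}(d(x,z))\qquad(x\in U_b,\ z\in U_c).
\]
Fix $z\in U_c$ and $s,t\in J_{bc}$. Let $x,x'\in U_b$ range over the points with $d(x,z)=s$ and $d(x',z)=t$. By the extension property, $d(x,x')$ ranges over the interval $[\,|s-t|,\,s\oplus t\,]$. Applying $\theta$ gives
\begin{equation}\label{eq:tri}
\tau_{bb}\big([\,|s-t|,\,s\oplus t\,]\big)=\big[\,|\tau_{bc}(s)-\tau_{bc}(t)|,\ \tau_{bc}(s)\oplus\tau_{bc}(t)\,\big].
\end{equation}

First take $c=b$. The case $s=t$ shows that the bijection $\tau_{bb}$ maps initial segments onto initial segments, so it is increasing. Comparing left endpoints then gives $\tau_{bb}(s-t)=\tau_{bb}(s)-\tau_{bb}(t)$ for $s\ge t$. Hence $\tau_{bb}(s)=\lambda_bs$ for some $\lambda_b>0$.

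If $\Delta=\infty$, then \eqref{eq:tri} with $s=t$ gives $\tau_{bc}(s)=\lambda_bs$ for every $c$. Since $\tau_{bc}=\tau_{cb}$, all the $\lambda_b$ equal a single number $\lambda$.

If $\Delta=1$, then $\lambda_b=1$ because $\tau_{bb}$ is a bijection of $[0,1]$. The left endpoints in \eqref{eq:tri} show that $\tau_{bc}$ preserves distances. The right endpoints, for $s=t<1/2$, show that $\tau_{bc}$ fixes $[d_B(b,c),1/2)$ pointwise. This interval has positive length by admissibility, so $\tau_{bc}$ is the identity. Put $\lambda=1$.

In both cases $\theta$ multiplies distances by $\lambda$. So does $\sigma$, since $d_B(b,c)=\min J_{bc}$.
\end{proof}

Let $\Sim(B)$ be the group of pairs $(\sigma,\lambda)$, where $\lambda>0$ and $\sigma$ is a bijection of $B$ that multiplies distances by $\lambda$. The map $\sigma$ determines $\lambda$ unless $B$ is a point.

\begin{corollary}\label{cor:out}
Let $B$ and $B'$ be admissible.
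\begin{enumerate}[\rm (i)]
\item If $\Delta=\infty$, then $\Out(\GG_B)\cong\Sim(B)$, and $\GG_B\cong\GG_{B'}$ if and only if $B$ and $B'$ are similar. A homomorphism $\GG_B\to\GG_{B'}$ with dense image exists if and only if $B'$ is similar to a closed subset of $B$.
\item If $\Delta=1$, the same statements hold with $\Iso(B)$ in place of $\Sim(B)$ and ``isometric'' in place of ``similar''.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\sigma\colon B\to B'$ be a bijection that multiplies distances by $\lambda$, with $\lambda=1$ if $\Delta=1$. Then $\sigma\circ\pi\colon(U,\lambda d)\to B'$ is a Urysohn field. By uniqueness, $(\sigma,\lambda)$ lifts to a similarity of fields, and conjugation by the lift is an isomorphism $\GG_B\to\GG_{B'}$. With Theorem \ref{thm:rec}, this gives the isomorphism criterion and a surjection from $\Aut(\GG_B)$ onto $\Sim(B)$, respectively $\Iso(B)$. The kernel consists of the automorphisms with $\theta\in\GG_B$, that is, the inner ones. The statement about dense images now follows from Theorem \ref{thm:hom} and Lemma \ref{lem:basic}(iv).
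\end{proof}

\begin{remark}\label{rem:sharp}
For $\Delta=1$, the strict bound on $\diam B$ is needed. Let $B$ consist of two points at distance $1/2$; Proposition \ref{prop:exist} and Lemma \ref{lem:basic} still hold. In any field over $B$, replace each distance $s\in[1/2,1]$ between points of different values by $3/2-s$. This preserves the triangle inequalities and defines an involution on the class of fields. It therefore turns $\UU^1_B$ into a Urysohn field with the same automorphisms. An isomorphism between the two fields is a bijection of $U$ that normalizes $\GG_B^1$ and is not an isometry. Since points are determined by their stabilizers, no isometry induces the same automorphism of $\GG_B^1$.
\end{remark}

\section{Simplicity and Outer Automorphism Groups}\label{sec:out}

In this section $\Delta=1$. We begin by recalling a criterion of Tent and Ziegler.

Let $M$ be a countable structure with automorphism group $\Gamma$, and write $\Gamma_X$ for pointwise stabilizers. A {\em stationary independence relation} on $M$ is a $\Gamma$-invariant relation $A\perp_XE$ between finite sets, symmetric in $A$ and $E$, with two further properties. First, $A\perp_XE\cup F$ holds if and only if $A\perp_XE$ and $A\perp_{X\cup E}F$. Second, in each $\Gamma_X$-orbit of finite tuples, those $\bar x$ with $\bar x\perp_XE$ form exactly one $\Gamma_{X\cup E}$-orbit. An element $g\in\Gamma$ {\em moves maximally} if, for each finite $X$, every $\Gamma_X$-orbit of finite tuples contains a tuple $\bar x$ such that $X'=X\cup\bar x$ satisfies
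\begin{equation}\label{eq:max}
X'\perp_XgX'\qquad\text{and}\qquad X'\perp_{gX}gX'.
\end{equation}
By \cite[Theorem 2.7]{tz1}, if $\Gamma$ has a dense conjugacy class and $g$ moves maximally, then the conjugates of $g$ generate $\Gamma$.

On a skeleton $D$, the relation $\perp$ of Section \ref{sec:prelim} is a stationary independence relation. The first property follows from the triangle inequality, and the second from free amalgamation in $\mathcal K_D$ and homogeneity.

\begin{lemma}\label{lem:mobile}
If $D$ is a skeleton of $\UU^1_B$, every non-trivial normal subgroup of $\Aut(D)$ contains an element that moves maximally.
\end{lemma}

\begin{proof}
See Appendix \ref{sec:appendix}.
\end{proof}

\begin{theorem}\label{thm:simple}
If $B$ is a non-empty Polish metric space with $\diam B<1/2$, then $\GG_B^1$ is simple and Roelcke precompact.
\end{theorem}

\begin{proof}
Let $f,g\in\GG_B^1$ with $g\ne1$, and choose a skeleton $D$ preserved by both. The group $\Aut(D)$ has a dense conjugacy class by Lemma \ref{lem:ample}, so it is simple by Lemma \ref{lem:mobile} and the criterion above. Hence $f$ lies in the normal closure of $g$. This proves simplicity.

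For finite $A\subseteq U$, the matrices $(d(a,ga'))_{a,a'\in A}$ lie in a compact cube. By Lemma \ref{lem:basic}(iii), for each $\eta>0$ finitely many sets $V(A,\eta)\,g\,V(A,\eta)$ cover the group.
\end{proof}

\begin{theorem}\label{thm:out}
For every Polish group $P$ there is a simple, Roelcke precompact Polish group $G$ with $\Out(G)\cong P$. All automorphisms of $G$ are continuous, and $\Aut(G)$ has a unique Polish group topology that makes its action on $G$ continuous. With the quotient topology on $\Out(G)$, the isomorphism with $P$ is a homeomorphism.
\end{theorem}

\begin{proof}
By a theorem of Gao and Kechris \cite{gk}, $P$ is topologically isomorphic to $\Iso(B)$, with the topology of pointwise convergence, for some non-empty Polish metric space $B$. Replacing $d_B$ by $d_B/(3+3d_B)$ preserves completeness, the topology and the isometries, so we may assume that $\diam B\le1/3$. Let $G=\GG_B^1$. It is simple and Roelcke precompact by Theorem \ref{thm:simple}, and its automorphisms are continuous by Theorem \ref{thm:ac}.

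Theorem \ref{thm:rec} identifies $\Aut(G)$ with
\[
\{(\theta,\sigma)\in\Iso(U)\times\Iso(B)\colon\pi\circ\theta=\sigma\circ\pi\},
\]
the group of double automorphisms in the terminology of \cite{amo}. This is a closed subgroup of a Polish group, and it acts continuously on $G$ by conjugation. Any two Polish group topologies on $\Aut(G)$ that make the action continuous refine the Hausdorff topology of pointwise convergence on $G$. The identity map between them therefore has closed graph, and they coincide by the closed graph theorem for Polish groups.

By the proof of Corollary \ref{cor:out}, the continuous homomorphism $(\theta,\sigma)\mapsto\sigma$ maps onto $\Iso(B)$, and its kernel is the group of inner automorphisms. By the open mapping theorem for Polish groups, it induces a topological isomorphism $\Out(G)\to\Iso(B)$.
\end{proof}

\section{Summary and Discussion}\label{sec:summary}

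For admissible $B$, we attached a support in the Urysohn field to each point of each isometric action of $\GG_B$ on a separable metric space. Applied to left translations of a Polish group, this classified the homomorphisms out of $\GG_B$ in terms of closed subsets of $B$. Applied to a second Urysohn field, it showed that the abstract group determines the field up to scale. For fields of diameter one the groups are simple, and their outer automorphism groups run through all Polish groups.

We leave three questions open: (i) what are the non-closed normal subgroups of $\GG_B^\infty$; (ii) what is $\Out(\GG_B^1)$ when $1/2\le\diam B\le1$, where automorphisms such as that of Remark \ref{rem:sharp} can appear; (iii) for which $B$ is every isometry of the Gromov-Hausdorff space of compact fields over $B$ induced by an automorphism of $\GG_B^\infty$?

\appendix
\section{Appendix}\label{sec:appendix}

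\begin{proof}[Proof of Lemma \ref{lem:mobile}]
We follow the strategy of \cite{tz2}. Let $\Gamma=\Aut(D)$. All points and finite sets below lie in $D$, and Lemma \ref{lem:basic}(i) holds for $\Gamma$ with the same proof.

A {\em type} over a finite set $X$ is an orbit $T$ of $\Gamma_X$ in $D$. It is determined by the common value of its points and by their common distances $p(a)$ to the points $a\in X$. Its {\em height} is $\min_{a\in X}p(a)$. For $g\in\Gamma$, put
\[
m_g(T):=\min_{a,a'\in X}\,p(a)\oplus d(a,ga')\oplus p(a').
\]
Then $d(x,gx)\le m_g(T)$ for all $x\in T$. For $s,c\in[0,1]$, call $g$ {\em $(s,c)$-mobile} if every type $T$ of height at least $s$ contains a point $x$ with
\begin{equation}\label{eq:mobile}
d(x,gx)\ge\min\{c,m_g(T)\}.
\end{equation}
This property is invariant under conjugation. For any finite $E$, the points $x\in T$ with $x\perp_XE$ form a type over $X\cup E$. By the triangle inequality, it has the same height and the same $m_g$ as $T$. So in \eqref{eq:mobile} we may also require $x\perp_XE$.

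\medskip
\noindent
{\bf Step 1.} {\em Every $g\ne1$ is $(1,c)$-mobile for some $c>0$.}
Choose $x_0$ and $0<c\le1/2$ with $d(x_0,gx_0)\ge c$. Let $T$ be a type of height $1$ over $X$, with value $b$. Since $\diam B<1/2$, we can choose successively $x_1$ and $x_2$ of value $b$ such that
\[
d(x_i,x_{i-1})=1/2\qquad\text{and}\qquad x_i\perp_{x_{i-1}}X\cup\{gx_{i-1}\}.
\]
Inductively, $d(x_i,gx_i)\ge d(x_i,gx_{i-1})-1/2\ge c$. Also $\dist(x_1,X)\ge1/2$, so $\dist(x_2,X)=1$ and $x_2\in T$.

\medskip
\noindent
{\bf Step 2.} {\em If $g$ is $(s,1)$-mobile and $s\ge1/4$, then $g$ is $(s-1/4,1/2)$-mobile.}
Let $T$ be a type over $X$ of height at least $s-1/4$, and let $x\in T$. Choose $x'$ of the same value with $d(x,x')=1/4$ and $x'\perp_xX$. Its type $T'$ over $X$ has height at least $s$, and $m_g(T')=m_g(T)\oplus\frac12$. So there is $f\in\Gamma_X$ with $d(fx',gfx')\ge m_g(T')$. Then $fx\in T$ and
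\[
d(fx,gfx)\ge m_g(T')-1/2=\min\{1/2,m_g(T)\}.
\]

\medskip
\noindent
{\bf Step 3.} {\em If $g$ is $(s,c)$-mobile, then $hg^{-1}h^{-1}g$ is $(s,c\oplus c)$-mobile for some $h\in\Gamma$.}
Write $g_h=hgh^{-1}$ and $w_h=g_h^{-1}g$. For a type $T$ over $X$ of height at least $s$, let $O_T$ be the set of $h\in\Gamma$ for which some $x\in T$ satisfies
\[
d(x,w_hx)\ge\min\{c\oplus c,\,m_{w_h}(T)\}.
\]
This set is open, and there are only countably many types. By the Baire category theorem, it suffices to show that $O_T$ is dense. So we fix $h\in\Gamma$ and a finite set $E\supseteq X\cup g_hX$, and look for $f\in\Gamma_E$ with $fh\in O_T$. For any $f\in\Gamma_E$, the maps $g_{fh}$ and $g_h$ agree on $X$. Hence $m_{w_{fh}}(T)$ equals
\[
m:=\min_{a,a'\in X}\,p(a)\oplus d(g_ha,ga')\oplus p(a').
\]

Choose $x,x'\in T$ that satisfy \eqref{eq:mobile} for $g$ and $g_h$, respectively, and are both independent from $E\cup g^{-1}E\cup g_h^{-1}E$ over $X$. They have the same type over $E$, so $fx'=x$ for some $f\in\Gamma_E$. After composing $f$ with an element of $\Gamma_{E\cup\{x\}}$, we may assume that $v:=fg_hx'=g_{fh}x$ satisfies $v\perp_{E\cup\{x\}}gx$. Then
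\begin{equation}\label{eq:terms}
d(x,w_{fh}x)=d(v,gx)=\min_{z\in E\cup\{x\}}d(v,z)\oplus d(z,gx).
\end{equation}
For $z\in E$, the independence of $x'$ and $x$ gives
\[
d(v,z)=d(x',g_h^{-1}z)=\min_{a\in X}\,p(a)\oplus d(g_ha,z),\qquad
d(z,gx)=\min_{a'\in X}\,d(z,ga')\oplus p(a').
\]
So the terms of \eqref{eq:terms} with $z\in E$ are at least $m$.

The term with $z=x$ is at least $c\oplus c$ unless $d(x,gx)<c$ or $d(x,v)=d(x',g_hx')<c$. In the first case, \eqref{eq:mobile} gives $d(x,gx)=m_g(T)<1$, so $d(x,gx)=d(x,a)+d(a,gx)$ for some $a\in X$. In the second case, we likewise get $d(x,v)=d(x,a)+d(a,v)$ for some $a\in X$. Either way, the term with $z=x$ is at least the term with $z=a$, and hence at least $m$. Thus $fh\in O_T$.

\medskip
\noindent
{\bf Step 4.} Let $N$ be a non-trivial normal subgroup of $\Gamma$. Step 1 and repeated use of Step 3 produce a $(1,1)$-mobile element of $N$. Four rounds of Step 2 followed by Step 3 then produce a $(0,1)$-mobile element $g\in N$. We show that $g$ moves maximally.

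Call a finite set $X'\supseteq X$ {\em free over} $X$ if
\[
d(u,gv)=\min_{a,a'\in X}\,d(u,a)\oplus d(a,ga')\oplus d(a',v)\qquad\text{for all } u,v\in X'.
\]
By the triangle inequality, this relation is transitive and implies \eqref{eq:max}. Every type $T$ over $X$ contains a point $x$ with $x\perp_XgX\cup g^{-1}X$ and $d(x,gx)=m_g(T)$, and these conditions say that $X\cup\{x\}$ is free over $X$. Given any finite tuple, apply this to one coordinate at a time, at each stage keeping $X$ and the earlier coordinates fixed. We obtain a tuple $\bar x$ in the same $\Gamma_X$-orbit such that $X\cup\bar x$ is free over $X$, as required.
\end{proof}

\begin{thebibliography}{99}

\bibitem{amo}
{\sc S.~Anbouhi, W.~Mio, and O.~B. Okutan}, {\em Universal mappings and analysis of functional data on geometric domains}, arXiv preprint, August 2022.

\bibitem{amo2}
{\sc S.~Anbouhi, W.~Mio, and O.~B. Okutan}, {\em On metrics for analysis of functional data on geometric domains}, arXiv:2309.10907 (2023).

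\bibitem{bt}
{\sc C.~Bruce and T.~Takeishi}, {\em Every countable group is the outer automorphism group of a topological full group}, arXiv:2612.03189 (2026).

\bibitem{doucha}
{\sc M.~Doucha}, {\em Universal and ultrahomogeneous Polish metric structures}, arXiv:1305.0501 (2013).

\bibitem{dgg}
{\sc M.~Droste, M.~Giraudet, and R.~G\"obel}, {\em All groups are outer automorphism groups of simple groups}, Journal of the London Mathematical Society, 64 (2001), pp.~565--575.

\bibitem{eg}
{\sc C.~Ealy and I.~Goldbring}, {\em Thorn-forking in continuous logic}, The Journal of Symbolic Logic, 77 (2012), pp.~63--93.

\bibitem{gk}
{\sc S.~Gao and A.~S. Kechris}, {\em On the classification of Polish metric spaces up to isometry}, Memoirs of the American Mathematical Society, 161 (2003), no.~766.

\bibitem{gn}
{\sc Z.~Ghadernezhad and J.~de~la Nuez~Gonz\'alez}, {\em Group topologies on automorphism groups of homogeneous structures}, Pacific Journal of Mathematics, 327 (2023).

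\bibitem{kr}
{\sc A.~S. Kechris and C.~Rosendal}, {\em Turbulence, amalgamation, and generic automorphisms of homogeneous structures}, Proceedings of the London Mathematical Society, 94 (2007), pp.~302--350.

\bibitem{np}
{\sc A.~Nies and G.~Paolini}, {\em Oligomorphic groups, their automorphism groups, and the complexity of their isomorphism}, arXiv preprint (2024).

\bibitem{pr}
{\sc G.~Paolini and J.-L. Rabideau}, {\em Realizing non-Archimedean Polish groups as outer automorphism groups}, arXiv:2605.24772 (2026).

\bibitem{rs}
{\sc C.~Rosendal and L.~C. Suarez}, {\em Aspects of automatic continuity}, arXiv preprint (2024).

\bibitem{rubin}
{\sc M.~Rubin}, {\em On the reconstruction of $\aleph_0$-categorical structures from their automorphism groups}, Proceedings of the London Mathematical Society, 69 (1994), pp.~225--249.

\bibitem{sabok}
{\sc M.~Sabok}, {\em Automatic continuity for isometry groups}, Journal of the Institute of Mathematics of Jussieu, 18 (2019), pp.~561--590.

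\bibitem{solecki}
{\sc S.~Solecki}, {\em Extending partial isometries}, Israel Journal of Mathematics, 150 (2005), pp.~315--331.

\bibitem{tz1}
{\sc K.~Tent and M.~Ziegler}, {\em On the isometry group of the Urysohn space}, Journal of the London Mathematical Society, 87 (2013), pp.~289--303.

\bibitem{tz2}
{\sc K.~Tent and M.~Ziegler}, {\em The isometry group of the bounded Urysohn space is simple}, Bulletin of the London Mathematical Society, 45 (2013), pp.~1026--1030.

\bibitem{uspenskij}
{\sc V.~V. Uspenskij}, {\em On subgroups of minimal topological groups}, Topology and its Applications, 155 (2008), pp.~1580--1606.

\end{thebibliography}

\end{document}
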